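\documentclass{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\whv}{\widehat{v}}
\newcommand{\Ct}{\mathcal{C}_t}

\begin{document}
\title{Finding a Rumor's Source: What Does the First Edge Tell Us?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Shah and Zaman that the source of a rumor on a regular tree of degree at least three can be detected with probability bounded away from zero, and asymptotically at most $1/2$. Cut the tree of $N$ infected nodes at the first edge the rumor crossed, and let $D$ be the difference between the sizes of the two pieces. We show that the maximum likelihood estimator is correct with probability exactly $\E[(1+|D|)/(N+|D|)]$. The theorem then follows from the one-step drift of $D$. The proof computes no subtree size distribution and uses no limit theorem for urns or branching processes. The same identity shows that detection fails on a line and gives the limit $1/4$ in degree three. A separate first-moment argument proves Shah and Zaman's theorem on trees of polynomial growth.
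\end{abstract}

\section{Introduction}

A rumor starts at one node of a network and spreads along its edges. Later, an observer learns which nodes have heard it, but not when they did. As the infected region grows, so does the list of suspects, and one might expect the chance of naming the source to vanish. Shah and Zaman \cite{SZ11} proved that it does vanish on a line, but not on any regular tree of higher degree. In this paper we explain both facts through a single quantity, the imbalance of the rumor across the first edge it used.

\subsection{Related Work}

The original proof for regular trees \cite{SZ11} derives the density of the time a subtree needs to collect $n$ infected nodes. It then uses a series of estimates on this density to show that the $d$ subtrees of the source have comparable sizes with positive probability. The line, the upper bound and the case $d=3$ each receive their own argument.

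The simplest later proofs we know use P\'olya urns. Shah and Zaman \cite{SZ16} expressed the limiting detection probability through the incomplete beta function. Dong, Zhang and Tan \cite{DZT} worked with the exact law of the urn. They obtained finite-size formulas for $d=2,3$, and monotonicity in both the degree and the number of infected nodes. In this approach the proportions of the subtrees converge to a Dirichlet vector, whose coordinates are all below $1/2$ with positive probability. That last step is quick, because the work lies in proving convergence and identifying the limit. For the analogous question on random recursive and increasing trees, see Haigh \cite{Haigh}, Moon \cite{Moon}, and \cite{FY,DW,CDL}.

Our ingredients all have precedents. Shah and Zaman \cite{SZ11} used the symmetry between the first two infected nodes for their upper bound. The likelihood computation of Section~\ref{ssec:ml} and the statement of Proposition~\ref{prop:count}(b) are also theirs. Khim and Loh \cite{KL}, following Bubeck, Devroye and Lugosi \cite{BDL}, cut the first edge in order to bound the largest subtree of the source by the larger piece. This serves to build confidence sets, although the bound is never below $N/2$. The uniform law of the history given the final tree is developed by Crane and Xu \cite{CX}. Proposition~\ref{prop:count}(a) is a form of size-biased sampling, and recovering the law of a majority block from a size-biased pick is a standard device for random partitions \cite[Chapter~2]{Pitman}. Our drift computation is the one behind the usual P\'olya urn martingale.

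\subsection{Our Contributions}

Our contribution is a proof. We combine size-biasing with the symmetry of the first edge, and the argument that gave the upper bound $1/2$ becomes an exact identity (Proposition~\ref{prop:id}). We have not seen this identity elsewhere.

The identity changes what has to be proved. Earlier arguments show that $d$ subtrees can be \emph{balanced}, and for this they need information about the distribution of their sizes. We only have to show that two pieces are \emph{unbalanced} on average, which takes one conditional expectation. We also need only one direction of the characterization of rumor centers, and ties need no separate treatment.

The whole proof of the main theorem, Theorem~\ref{thm:exp}, consists of Section~\ref{ssec:ml}, the two propositions of Section~\ref{sec:prop}, and Section~\ref{ssec:exp}. It yields a lower bound that holds at all times and in all degrees $d\ge3$. We prove the other three detection theorems of \cite{SZ11} as well. No result from the papers above is used in any proof.

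\subsection{Organization}

Section~\ref{sec:est} sets up the model and the estimator. Section~\ref{sec:prop} derives the identity. Section~\ref{sec:main} states the four theorems, numbered as in \cite{SZ11}, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} concludes.

\section{Rumor Source Estimator}\label{sec:est}

\subsection{Rumor Spreading Model}

Let $G$ be an infinite tree with finite degrees. At time $0$ only the source $v^*$ is infected. Infection is permanent, and it crosses the edges after independent exponential delays of mean $1$. Write $G(t)$ for the infected tree at time $t$ and $N(t)$ for its number of nodes. List the nodes in order of infection as $v_1=v^*,v_2,\dots$, and let $G_N$ be the tree formed by the first $N$ of them.

\begin{dfn}
A \emph{permitted permutation} of a finite tree $H$ is an ordering of its nodes in which every initial segment is connected. The \emph{rumor centrality} $R(v,H)$ is the number of permitted permutations starting at $v$. A node maximizing $R(\cdot,H)$ is a \emph{rumor center}.
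\end{dfn}

The estimator $\whv$ is a rumor center of the observed tree, chosen uniformly at random if there are several. Let $\Ct$ be the event that $\whv=v^*$ when $G(t)$ is observed. Let $p_N$ be the probability that $\whv=v^*$ when $G_N$ is observed, so that $p_1=1$.

\subsection{Regular Trees: Maximum Likelihood}\label{ssec:ml}

Suppose $G$ is $d$-regular with $d\ge2$, and put $a=d-2$. A connected set of $n$ nodes has $dn-2(n-1)=an+2$ outgoing edges, leading to distinct nodes. When such a set is infected, memorylessness shows that the next infection takes an exponential time of rate $an+2$ and, independently, uses a uniformly chosen outgoing edge. This has two consequences.

First, the sequence $(v_n)$ is independent of the process $N(\cdot)$. Almost surely $N(t)$ is finite, since $\sum_n 1/(an+2)=\infty$, and $N(t)\to\infty$. Hence
\begin{equation}\label{eq:time}
\P(\Ct)=\E\big[p_{N(t)}\big].
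\end{equation}

Second, every possible value of $(v_1,\dots,v_N)$ has the same probability $\prod_{n=1}^{N-1}(an+2)^{-1}$, whatever the source. The likelihood of a candidate source $v$ for an observed tree $H$ is therefore proportional to $R(v,H)$, so $\whv$ is the maximum likelihood (ML) estimator. Moreover, \emph{given $G_N$, the order of infection is uniform among the permitted permutations of $G_N$ that start at $v^*$.}

\section{Rumor Centrality: Properties \& an Identity}\label{sec:prop}

\subsection{Rumor Centrality Across an Edge}

Deleting an edge $uv$ splits a finite tree into two pieces. Let $T_u^v$ be the piece containing $u$ and $T_v^u$ the piece containing $v$.

\begin{prop}\label{prop:count}
Let $uv$ be an edge of a tree $H$ with $N$ nodes.
\begin{itemize}
\item[(a)] Among the permitted permutations starting at $v$, the fraction with $u$ in second place is $|T_u^v|/(N-1)$.
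\item[(b)] If $T_u^v$ contains a rumor center of $H$, then $|T_u^v|\ge N/2$.
\end{itemize}
\end{prop}

\begin{proof}
(a) A permitted permutation starting at $v$ amounts to three free choices: a permitted permutation of $T_v^u$ starting at $v$, one of $T_u^v$ starting at $u$, and the set of $|T_u^v|$ places among $2,\dots,N$ that the latter occupies. The node $u$ is second exactly when this set contains $2$.

(b) Let $x\in T_u^v$ be a rumor center, and let $y$ be the next node on the path from $x$ to $v$. Swapping the first two entries matches the permitted permutations that begin $x,y$ with those that begin $y,x$. By (a),
\[
R(x,H)\,|T_y^x|=R(y,H)\,|T_x^y|.
\]
Since $R(x,H)\ge R(y,H)>0$, we get $|T_x^y|\ge|T_y^x|$, that is, $|T_x^y|\ge N/2$. Finally, $T_x^y\subseteq T_u^v$.
\end{proof}

\subsection{Detection Probability via the First Edge}

Let $G$ be $d$-regular and $N\ge2$. Cut $G_N$ at the edge $v_1v_2$, and define the \emph{imbalance}
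\[
D_N=|T_{v_2}^{v_1}|-|T_{v_1}^{v_2}|.
\]
Both pieces are nonempty, so $|D_N|\le N-2$. A piece with $k$ nodes has $ak+1$ edges to uninfected nodes, and the pieces have sizes $(N\pm D_N)/2$. Thus $D_2=0$ and
\begin{equation}\label{eq:step}
\P\big(D_{N+1}=D_N\pm1 \;\big|\; v_1,\dots,v_N\big)=\frac12\pm\frac{aD_N}{2(aN+2)}.
\end{equation}

\begin{prop}\label{prop:id}
For all $d\ge2$ and $N\ge2$,
\begin{equation}\label{eq:id}
p_N=\E\left[\frac{1+|D_N|}{N+|D_N|}\right].
\end{equation}
\end{prop}

\begin{proof}
Let $L=(N+|D_N|)/2$ be the size of the larger piece, and let $A$ be the event that $\whv$ lies in the piece containing $v_2$. We compute the mean of $\frac{N-1}{L}\mathbf 1_A$ in two ways.

First, condition on $G_N$ and $\whv$. The order of infection is still uniform, because $\whv$ depends only on $G_N$ and independent tie-breaking. If $\whv=v_1$, then $A$ does not occur. Otherwise $\whv\in T_u^{v_1}$ for exactly one neighbor $u$ of $v_1$, and $A$ is the event $v_2=u$. Put $k=|T_u^{v_1}|$. By Proposition~\ref{prop:count}(a), $A$ has conditional probability $k/(N-1)$. By Proposition~\ref{prop:count}(b), $L=k$ on $A$. So the conditional mean is $0$ if $\whv=v_1$ and $1$ otherwise, and
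\[
\E\left[\frac{N-1}{L}\mathbf 1_A\right]=1-p_N.
\]

Second, condition on $v_2$ alone, and take an automorphism of $G$ that exchanges $v_1$ and $v_2$. The further spread from $\{v_1,v_2\}$ does not depend on which of the two came first, so the automorphism preserves the conditional law of $(G_N,\whv)$. It leaves $L$ unchanged and exchanges $A$ with its complement. Hence $\mathbf 1_A$ may be replaced by $1/2$ in the mean above, giving
\begin{equation}\label{eq:idL}
1-p_N=\E\left[\frac{N-1}{2L}\right].
\end{equation}
Since $2L=N+|D_N|$, this is \eqref{eq:id}.
\end{proof}

For example, take $d=3$ and $N=4$. By \eqref{eq:step}, $|D_4|$ equals $0$ with probability $2/5$ and $2$ with probability $3/5$. Therefore $p_4=\frac25\cdot\frac14+\frac35\cdot\frac12=\frac25$.

\section{Main Results}\label{sec:main}

Each theorem in this section implies the theorem with the same number in \cite{SZ11}.

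\subsection{Linear Graphs: Vanishing Detection}

\begin{thm}\label{thm:line}
On the $2$-regular tree, the ML estimator satisfies $\P(\Ct)\le\sqrt{2/t}$ for all $t>0$.
\end{thm}

On a line the imbalance has no drift, so it is only of order $\sqrt N$.

\subsection{Regular Expander Trees: Uniformly Positive Detection}

\begin{thm}\label{thm:exp}
On the $d$-regular tree with $d\ge3$, the ML estimator satisfies
\[
\frac1{10}\le\P(\Ct)\le\frac{1+e^{-dt}}2\qquad\text{for all }t\ge0.
\]
In particular, $\frac1{10}\le\liminf_t\P(\Ct)\le\limsup_t\P(\Ct)\le\frac12$.
\end{thm}

Here the larger piece grows faster than the smaller one, and the imbalance is of order $N$.

\subsection{Degree 3 Trees: The Exact Limit}

\begin{thm}\label{thm:three}
On the $3$-regular tree, the ML estimator satisfies $\lim_t\P(\Ct)=1/4$.
\end{thm}

A comparison with degree $3$ gives the best constant valid for all degrees. It also follows from the results of \cite{DZT}.

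\begin{cor}\label{cor}
The constant $1/10$ in Theorem~\ref{thm:exp} can be replaced by $1/4$.
\end{cor}

\subsection{Geometric Trees: Detection with High Probability}

Now let $v^*$ have neighbors $u_1,\dots,u_{d^*}$, and let $T_i$ be the component of $G-v^*$ containing $u_i$. Let $n_i(r)$ count the nodes of $T_i$ at distance $r$ from $u_i$. We call $G$ \emph{geometric}, with parameters $\alpha>0$ and $0<b\le c$, if
\begin{equation}\label{eq:geom}
br^\alpha\le n_i(r)\le cr^\alpha\qquad\text{for all $i$ and all integers }r\ge1.
\end{equation}
In \cite{SZ11} these bounds are required around every node of $T_i$. As in \cite{SZ16}, we need them only around $u_i$.

\begin{thm}\label{thm:geom}
On a geometric tree with $d^*>c/b+1$, the rumor centrality estimator satisfies $\lim_t\P(\Ct)=1$.
\end{thm}

Our proof bounds the error probability by $O(t^{-1/2})$. The Chernoff bounds used in \cite{SZ11} give a faster rate, which the theorem does not require.

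\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:line}}

Here $a=0$, so by \eqref{eq:step} $D_N$ is a sum of $N-2$ independent fair signs, and $\E|D_N|\le\sqrt{N-2}$. By \eqref{eq:id},
\[
p_N\le\frac{1+\E|D_N|}{N}\le\frac2{\sqrt N}.
\]
The final bound also holds for $N=1$. Since $N(t)-1$ is Poisson with mean $2t$, we have $\E[1/N(t)]=(1-e^{-2t})/(2t)$. Now \eqref{eq:time} and Jensen's inequality give $\P(\Ct)\le2\sqrt{\E[1/N(t)]}\le\sqrt{2/t}$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{ssec:exp}

Since $|D_N|\le N-2$, the fraction in \eqref{eq:id} lies between $|D_N|/(2N)$ and $1/2$. Thus
\begin{equation}\label{eq:sandwich}
\frac{\E|D_N|}{2N}\le p_N\le\frac12\qquad(N\ge2).
\end{equation}
By \eqref{eq:step},
\[
\E[D_{N+1}\mid D_N]=\frac{a(N+1)+2}{aN+2}\,D_N.
\]
Taking absolute values and then expectations shows that $\E|D_N|/(aN+2)$ is nondecreasing in $N$. As $|D_3|=1$ and $a\ge1$,
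\[
\E|D_N|\ge\frac{aN+2}{3a+2}\ge\frac N5\qquad(N\ge3).
\]
Together with $p_1=1$ and $p_2=1/2$, this gives $p_N\ge1/10$ for every $N$. Both bounds of the theorem now follow from \eqref{eq:time}, \eqref{eq:sandwich} and $\P(N(t)=1)=e^{-dt}$. \qed

\subsection{Proof of Theorem \ref{thm:three}}

Here $a=1$. When $n$ nodes are infected, a piece of size $j$ receives the next node with probability $(j+1)/(n+2)$. Fix $1\le k\le N-1$. There are $\binom{N-2}{k-1}$ ways to assign $v_3,\dots,v_N$ to the two pieces so that the piece of $v_2$ ends with $k$ nodes. Each has probability $k!\,(N-k)!/\prod_{n=2}^{N-1}(n+2)$. Hence
\[
\P\big(|T_{v_2}^{v_1}|=k\big)=\frac{6k(N-k)}{(N-1)N(N+1)}.
\]
Substituting in \eqref{eq:idL}, where $L=\max(k,N-k)$, we obtain
\begin{equation}\label{eq:three}
1-p_N=\frac{3}{N(N+1)}\sum_{k=1}^{N-1}\min(k,N-k)=\frac{3\lfloor N^2/4\rfloor}{N(N+1)}.
\end{equation}
So $p_N\to1/4$, and the theorem follows from \eqref{eq:time} by bounded convergence. \qed

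\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:step}, $|D_N|$ is a Markov chain with steps $\pm1$. From $0$ it steps up. From $j\ge1$ it steps up with probability $\frac12+\frac{aj}{2(aN+2)}$, which increases with $a$. Couple the chains for degree $d$ and degree $3$ so that, when they are equal, the first steps up whenever the second does. Their difference starts at $0$ and is always even, so it never becomes negative. The function $j\mapsto(1+j)/(N+j)$ is increasing for $N\ge2$. By \eqref{eq:id}, $p_N$ is therefore at least its value in degree $3$, which exceeds $1/4$ by \eqref{eq:three}. Apply \eqref{eq:time}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geom}}

Let $B(s)$ be the set of nodes within distance $s$ of $v^*$, and let $Z=|G(t)\triangle B(t)|$ count the nodes on which the infected set and the ball disagree. We show that an error forces $Z$ to be large, while $\E Z$ is small.

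Put $V_i=|B(t)\cap T_i|$. Summing \eqref{eq:geom} over $r$ gives
\[
m(t):=\min_i\Big(\sum_{j\ne i}V_j-V_i\Big)\ge\big((d^*-1)b-c-o(1)\big)\frac{t^{\alpha+1}}{\alpha+1},
\]
and $(d^*-1)b-c>0$ by hypothesis. Suppose $Z<m(t)$. Then each $T_i$ has fewer infected nodes than the others combined, and so fewer than $N(t)/2$. By Proposition~\ref{prop:count}(b), no $T_i$ contains a rumor center, so $\whv=v^*$. For large $t$, Markov's inequality therefore gives
\begin{equation}\label{eq:markov}
1-\P(\Ct)\le\E Z/m(t).
\end{equation}

Let $\Pi$ be Poisson with mean $t$. A node at distance $r$ from $v^*$ lies in $G(t)$ when the $r$ delays on its path sum to at most $t$. This has probability $\P(\Pi\ge r)$, which is also the probability that the node lies in $B(\Pi)$. Summing over nodes,
\[
\E Z=\E\,|B(\Pi)\triangle B(t)|.
\]
The set on the right is a union of at most $|\Pi-t|+1$ spheres about $v^*$. By \eqref{eq:geom}, each has at most $K(\Pi+t)^\alpha$ nodes, where $K=d^*\max(c,1)$. By the Cauchy--Schwarz inequality,
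\[
\E Z\le K(\sqrt t+1)\sqrt{\E\big[(\Pi+t)^{2\alpha}\big]}=O\big(t^{\alpha+1/2}\big).
\]
For the last step, take an integer $k\ge2\alpha$, note that $\E[(\Pi+t)^k]$ is a polynomial of degree $k$ in $t$, and apply Jensen's inequality. In particular $G(t)$ is almost surely finite, and \eqref{eq:markov} gives $1-\P(\Ct)=O(t^{-1/2})$. \qed

\section{Conclusion and Future Work}\label{sec:concl}

On a regular tree, Proposition~\ref{prop:id} places the detection probability within a factor of two of $(1+\E|D_N|)/N$. The threshold found by Shah and Zaman is thus the difference between a simple random walk and a walk that reinforces its own lead.

The identity relies on the uniformity of the infection order and on the symmetry of the first edge. These can fail on irregular trees or for delays that are not exponential, where positive detection has been proved by branching process methods \cite{SZ16}. It would be interesting to know whether an inequality of the same shape holds there.

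\end{document}
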